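# Sound and Rate-Optimal Q-Learning with Function Approximation under Any Soft Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how fast optimal action values can be learned with function approximation from one stream of off-policy experience. The task is any Markov decision process with bounded rewards and discount rate γ < 1. The behavior policy is unknown and may change, but it gives each action probability at least 1/L. The function class is any bounded class that approximates Q\* uniformly to within Δ. Our algorithm uses the one-step targets of Q-learning and no importance sampling. Its expected average error at the visited states is at most 2Δ/(1−γ), plus a term determined by a sequential shattering dimension. For fixed γ and L, this term is optimal up to logarithms for every class with at least two members, provided the features may include a known gain and offset. If the dimension at scale δ is of order $\delta^{-p}$, the optimal rate is $n^{-1/\max\{\zeta,\,p+2\}}$, where $\zeta=\log L/\log(1/\gamma)$. Thus the sample costs of the horizon and of function approximation add rather than multiply. The general algorithm is not computationally efficient. For norm-bounded linear functions, where the optimal dimension-free rate is $n^{-1/\max\{\zeta,4\}}$, we give a polynomial-time algorithm with rate $n^{-1/(\zeta+4)}$ or better and logarithmic dependence on the number of features.

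---

Q-learning with a table learns optimal values from any behavior that keeps trying every action. With linear function approximation it can diverge, even when the optimal values are exactly representable (Baird, 1995). Precup, Sutton and Dasgupta (2001) responded with an off-policy method that converges, with an error bound, under any ε-soft behavior policy. Their method evaluates a fixed target policy, needs the behavior probabilities, and assumes that products of importance sampling ratios have bounded variance. We return to the control problem that motivated them, keeping their assumption that behavior is soft. Is that enough for learning Q\*, and how much experience does it take?

Existing guarantees for control generally assume more or conclude less. Averagers are stable but form a restricted family (Gordon, 1995). Greedy-GQ reaches stationary points (Maei et al., 2010), and linear Q-learning stays bounded under suitably tempered exploration (Meyn, 2024), but neither result makes the estimate close to Q\*. Bounds for fitted value iteration (Munos & Szepesvári, 2008) and for ε-greedy learning (Dann et al., 2022) require the class to be nearly closed under Bellman backups.

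If one assumes only that the class contains Q\*, there are strong lower bounds (Weisz, Amortila & Szepesvári, 2021; Foster et al., 2022). The closest positive result is the tournament of Xie and Jiang (2021), which requires every transition distribution to have bounded density with respect to the data. Soft behavior does not ensure this. Liu, Snyder and Wei (2026) summarize the conditions now known to suffice.

Two earlier results do use random behavior alone. Kearns, Mansour and Ng (2000) search a policy class using uniformly random trajectories with resets. Their sample size is an exponential in the horizon *times* the dimension of the class. Bubeck and Munos (2010) found the exponent max{ζ, 2} for open-loop planning, where there is no generalization across states.

We obtain the rate for arbitrary function classes, with no assumption of closure, state coverage, mixing or resets. The idea is to change how the targets are fitted. A least-squares projection does not expand mean-square error, but an off-policy backup can. We fit the targets so that the error *above each threshold* is not expanded, apart from a statistical term and a small shift of the threshold. The resulting predictions need not belong to the function class.

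Several ingredients are borrowed. Predicting so that no test can profit is defensive forecasting (Vovk, Takemura & Shafer, 2005), and our weights use the product update of Cesa-Bianchi, Mansour and Stoltz (2007). Testing candidates where they disagree is central to Xie and Jiang (2021) and to Amortila, Cao and Krishnamurthy (2024).

## 1. Notation and Main Result

We consider a Markov decision process (MDP) with countably many states, finitely many actions, and discount rate $0<\gamma<1$. At each time $t=1,2,\dots$ the learner sees $s_t$ and predicts a value $q_t(a)\in[-1,1]$ for each action. Let $\mathcal H_t$ denote everything that has happened up to this point. The behavior policy then selects $a_t$. We assume only that it is *L-soft*, for some $L\ge2$:
$$\Pr(a_t=a\mid\mathcal H_t)\ge 1/L\qquad\text{for all }a .$$
It may, for example, be ε-greedy with respect to $q_t$.

The learner then sees a reward $r_{t+1}$, a discount $\gamma_{t+1}\in\{0,\gamma\}$, and $s_{t+1}$. The value $\gamma_{t+1}=0$ marks the end of an episode, in which case $s_{t+1}$ is an arbitrary starting state. Episodes need not end. Rewards are scaled so that $|r_{t+1}|+\gamma_{t+1}\le1$, and hence $|Q^*|\le1$. We write $V^*(s)=\max_aQ^*(s,a)$. The error at time $t$ is
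$$D_t=\max_a|q_t(a)-Q^*(s_t,a)| .$$
An action $\hat a_t$ that maximizes $q_t$ satisfies $V^*(s_t)-Q^*(s_t,\hat a_t)\le 2D_t$.

Let $\mathcal F$ be a class of functions from a set $\mathcal X$ to $[-1,1]$. Each state–action pair has a known feature $x\in\mathcal X$, gain $u$ and offset $o$, with $|u|+|o|\le1$. We assume that some $f\in\mathcal F$ satisfies
$$|u f(x)+o-Q^*(s,a)|\le\Delta\qquad\text{at every pair.}\tag{1}$$
Ordinary function approximation is the case $u=1$, $o=0$. Other gains and offsets are needed only for the lower bound, and for linear functions they can be absorbed into the features (Section 5).

**Definition 1** Label each internal node of a complete binary tree by a point $x\in\mathcal X$ and two values $v_-,v_+\in[-1,1]$ with $v_+-v_-\ge4\delta$, one for each outgoing edge. A class *δ-shatters* the tree if, for every path from the root to a leaf, it contains an $f$ such that, at each node of the path, $f(x)$ is within δ of the value of the edge taken. Let $\dim(\delta)$ be the supremum of the depths of trees that $\mathcal F$ δ-shatters, and let $\dim_+(\delta)=\max\{1,\dim(\delta)\}$.

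This is a gapped form (cf. Jia, Polyanskiy & Rakhlin, 2025) of the sequential fat-shattering dimension (Rakhlin, Sridharan & Tewari, 2015). Define
$$\zeta=\frac{\log L}{\log(1/\gamma)},\qquad
\varepsilon_n=\sup_{0<\delta\le1}\ \delta\,\min\Big\{1,\frac{\dim_+(\delta)}{n\delta^2}\Big\}^{1/\zeta}.\tag{2}$$
Note that $\gamma^\zeta=1/L$. Taking $\delta=n^{-1/2}$ shows that $\varepsilon_n\ge n^{-1/2}$.

The algorithm uses a countable family of *experts*, with prior weights $p_i>0$ summing to at most one. Expert $i$ computes values $g_{i,t}(a)\in[-1,1]$ from the observed history. Section 2 builds suitable experts from $\mathcal F$.

A *test* is a triple $j=(i,\delta,\tau)$, where $i$ is an expert, $\delta\in\{\frac12,\frac14,\dots\}$ is a dyadic scale, and $\tau\in\{\delta,2\delta,\dots,2\}$. It has prior weight $\bar p_j=p_i\delta^2/2$ and step size $\eta_j=\delta/5$. The $\bar p_j$ also sum to at most one. Let $h_{\delta,\tau}$ be the odd function that is 0 on $[0,\tau]$, is 1 on $[\tau+\delta,\infty)$, and is linear in between.

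The algorithm, shown in Figure 1, uses the ordinary Q-learning target
$$y_t=r_{t+1}+\gamma_{t+1}\max_a q_{t+1}(a)\in[-1,1].$$
Because $y_t$ depends on the next prediction, even and odd times use separate weight vectors.

> Initialize $w^0=w^1=\bar p$. At time $t$, with $w=w^{t\bmod 2}$:
>
> 1. For each action $a$, let $q_t(a)$ be the least $q\in[-1,1]$ satisfying
> $$\sum_{j=(i,\delta,\tau)}w_j\,\eta_j\,h_{\delta,\tau}\big(q-g_{i,t}(a)\big)=0 .$$
> 2. Observe $a_t$, and put $h_{j,t}=h_{\delta,\tau}\big(q_t(a_t)-g_{i,t}(a_t)\big)$.
> 3. Once $q_{t+1}$ has been computed from the other vector, update
> $$w_j\leftarrow w_j\big[1+\eta_j h_{j,t}\,(q_t(a_t)-y_t)\big].$$

*Figure 1. Defensive Q-learning.*

The sum in step 1 is continuous in $q$, nonpositive at −1 and nonnegative at 1, so a root exists. By that choice, step 3 preserves the total weight. The algorithm does not use $L$, Δ, the length of the run, or the behavior probabilities. Throughout, $C$ denotes an absolute constant that may change from line to line.

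**Theorem 1** Let $n\ge2$.

(a) With the experts of Theorem 4, in every task satisfying (1) and under every L-soft behavior,
$$\frac1n\sum_{t=1}^nE[D_t]\le\frac{2\Delta+C L\,\varepsilon_n\log^2n}{1-\gamma}.$$

(b) Suppose that two members of $\mathcal F$ differ by at least $4\delta_0>0$ at some point. For every learner there is a two-action episodic task satisfying (1) with Δ = 0, a sequence of starting states, and a fixed, known, L-soft behavior policy such that
$$\frac2n\sum_{t=1}^nE[D_t]\ \ge\ \frac1n\sum_{t=1}^nE\big[V^*(s_t)-Q^*(s_t,\hat a_t)\big]\ \ge\ \frac{\gamma\,\delta_0\,\varepsilon_n}{100\log_2n}.$$

Part (a) is proved in Section 2 and part (b) in Section 4.

## 2. Convergence and Error Bounds

We follow the total error above a threshold $c\ge0$,
$$\Psi_n(c)=E\sum_{t=1}^n(D_t-c)_+ .$$
This is nonincreasing in $c$ and vanishes for $c\ge2$. Put
$$e_t=q_t(a_t)-Q^*(s_t,a_t),\qquad y_t^*=r_{t+1}+\gamma_{t+1}V^*(s_{t+1}),$$
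$$\xi_t=y^*_t-Q^*(s_t,a_t),\qquad B_t=y_t-y_t^* .$$
Then
$$q_t(a_t)-y_t=e_t-B_t-\xi_t,\qquad |B_t|\le\gamma D_{t+1},\qquad E[\xi_t\mid\mathcal H_t,a_t]=0.\tag{3}$$
Softness enters through one inequality. For every nonnegative function ψ,
$$\psi(D_t)\le L\,E\big[\psi(|e_t|)\mid\mathcal H_t\big],\tag{4}$$
because an action attaining $D_t$ is selected with probability at least $1/L$.

**Theorem 2** Let $K$ and β be constants. Suppose that, with probability one, some expert $i$ with $\log(1/p_i)\le K$ satisfies $|g_{i,t}(a_t)-Q^*(s_t,a_t)|\le\beta$ for all $t\le n$. This expert may depend on the whole run. Then, for every $c\ge0$ and every dyadic scale δ,
$$\Psi_n(\gamma c+2\beta+3\delta)\le\gamma L\,\Psi_n(c)+\frac{16L}{\delta}\Big(K+\log\frac2{\delta^2}\Big).\tag{5}$$

**Proof:** We first derive an inequality that holds for all tests at once. Sums over $t$ run from 1 to $n$.

Each weight stays positive and at most one. We have $|q_t(a_t)-y_t|\le2$, and $\log(1+X)\ge X-X^2$ for $|X|\le\frac12$. Taking logarithms of the two final weights of test $j$ and adding them gives
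$$\sum_th_{j,t}\,(q_t(a_t)-y_t)\le\frac{2\log(1/\bar p_j)}{\eta_j}+4\eta_j\sum_th_{j,t}^2 .$$

Given $\mathcal H_t$ and $a_t$, the value $h_{j,t}$ is known, and $\xi_t$ has mean zero and lies in an interval of length 2. By Hoeffding's lemma,
$$Z=\sum_j\bar p_j\exp\Big(\sum_t\big(\eta_jh_{j,t}\xi_t-\tfrac12\eta_j^2h_{j,t}^2\big)\Big)$$
has $E[Z]\le1$, and so $E[\log Z]\le0$. Each summand is at most $Z$, which gives
$$\sum_th_{j,t}\xi_t\le\frac{\log(1/\bar p_j)+\log Z}{\eta_j}+\frac{\eta_j}2\sum_th_{j,t}^2 .$$
Add the two bounds, and use (3) and $h_{j,t}^2\le|h_{j,t}|$. For every test of scale δ,
$$\sum_th_{j,t}(e_t-B_t)\le\delta\sum_t|h_{j,t}|+\frac5\delta\Big(3\log\frac1{\bar p_j}+\log Z\Big).\tag{6}$$

Let $c'=\gamma c+2\beta+3\delta$. We may assume $c'<2$. Take the expert in the hypothesis, and let τ be the least multiple of δ with $\tau\ge\gamma c+\beta+\delta$. Then $\tau+\beta+\delta\le c'$, so $(i,\delta,\tau)$ is a test. Write $h_t$ for its values. We claim that
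$$(|e_t|-c')_+\le h_te_t-(\tau-\beta)|h_t|.\tag{7}$$
The argument of $h_{\delta,\tau}$ is within β of $e_t$. If $h_t\ne0$, then $e_t$ has the sign of $h_t$ and $|e_t|>\tau-\beta$. The right side of (7) is therefore never negative. If the left side is positive, the argument exceeds $\tau+\delta$ in magnitude. Then $|h_t|=1$, and the right side is $|e_t|-(\tau-\beta)$. This proves (7).

Sum (7) over $t$ and apply (6). Since $\tau-\beta\ge\gamma c+\delta$,
$$h_tB_t+\delta|h_t|-(\tau-\beta)|h_t|\le\gamma|h_t|(D_{t+1}-c)\le\gamma(D_{t+1}-c)_+ .$$
Hence
$$\sum_t(|e_t|-c')_+\le\gamma\sum_t(D_{t+1}-c)_++\frac{15}{\delta}\Big(K+\log\frac2{\delta^2}\Big)+\frac5\delta\log Z .$$
Take expectations, use (4) on the left, and use $D_{n+1}\le2$ on the right. The extra 2 is absorbed by changing 15 to 16. ∎

The threshold in (5) contracts by γ, however large $L$ is. The factor $L$ affects only the amount of error above the threshold. This already gives convergence.

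**Theorem 3** Let the experts be countably many fixed functions $g_i$ of the state–action pair, and let $\Delta_0=\inf_i\|g_i-Q^*\|_\infty$. Under every L-soft behavior, with probability one,
$$\limsup_{t\to\infty}D_t\le\frac{2\Delta_0}{1-\gamma}.$$

**Proof:** Fix $\bar c>2\Delta_0/(1-\gamma)$. Choose $\beta>\Delta_0$ and a dyadic δ with $(2\beta+3\delta)/(1-\gamma)<\bar c$. A single expert satisfies the hypothesis of Theorem 2 for all $n$. Starting at $c=2$, the map $c\mapsto\gamma c+2\beta+3\delta$ is below $\bar c$ after finitely many steps. Applying (5) that many times gives $\sup_n\Psi_n(\bar c)<\infty$. Thus $\sum_t(D_t-\bar c)_+$ is finite with probability one. Now let $\bar c$ decrease to $2\Delta_0/(1-\gamma)$ along a sequence. ∎

For example, with bounded features in $\mathbb R^d$, the experts can be the linear functions with rational weights, clipped to $[-1,1]$. If Q\* is linear, then $D_t\to0$ with probability one.

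For general classes we adapt the expert construction of Ben-David, Pál and Shalev-Shwartz (2009) and Rakhlin, Sridharan and Tewari (2015).

**Theorem 4** There is a family of experts, depending only on $\mathcal F$, with the following property. Under (1), for every $n$ and every dyadic δ with $\dim(\delta)<\infty$, the hypothesis of Theorem 2 holds with
$$\beta=\Delta+3\delta,\qquad K=\log(2/\delta)+\dim(\delta)\log(4n^2/\delta).$$

**Proof:** Use the grid $\{-1+\delta,-1+3\delta,\dots,1-\delta\}$, which has $1/\delta$ points. For $\mathcal V\subseteq\mathcal F$ and a grid point $v$, let
$$\mathcal V(x,v)=\{f\in\mathcal V:|f(x)-v|\le\delta\}.$$
Call $v$ *full* at $x$ if $\mathcal V(x,v)$ is nonempty and has the same dimension at scale δ as $\mathcal V$. When this dimension is finite, two full points cannot be $4\delta$ or more apart, since joining their shattered trees under a root labeled $x$ would give a deeper tree. They are therefore at most $2\delta$ apart.

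An expert is specified by δ and a list of corrections $(t_1,v_1),\dots,(t_r,v_r)$ at increasing times. It keeps a set $\mathcal V$, initially $\mathcal F$.

- At an unlisted time, its estimate of $f(x)$ is the least full point at $x$, or 0 if there is none.
- At time $t_l$, its estimate is $v_l$ for every action. It then replaces $\mathcal V$ by $\mathcal V(x_{t_l},v_l)$, where $x_t$ is the feature of $(s_t,a_t)$.

In both cases it applies the gain and offset to its estimate. Its prior weight is $\delta\,2^{-r-1}\prod_l\delta/(2t_l^2)$. These weights sum to at most one.

Fix a run and the function $f$ in (1). Build a list by going forward in time. At time $t$, choose a grid point $v$ within δ of $f(x_t)$. If $v$ is full, the uncorrected estimate is within $3\delta$ of $f(x_t)$. Otherwise, add the correction $(t,v)$. Each correction keeps $f$ in $\mathcal V$ and lowers the dimension of $\mathcal V$, so there are at most $\dim(\delta)$ of them. The resulting expert has the stated accuracy and weight. ∎

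**Proof of Theorem 1(a):** Write $\varepsilon=\varepsilon_n$. Let $J\ge0$ be the least integer with $\varepsilon\gamma^{-J}\ge1/9$. Since $\varepsilon\ge n^{-1/2}$, we have $J+1\le C\log n/(1-\gamma)$. For $0\le k\le J$ put
$$c_k=\frac{2\Delta}{1-\gamma}+18(J+1-k)\,\varepsilon\gamma^{-k}.$$
Then $c_J\ge2$, and $c_k=\gamma c_{k+1}+2\Delta+18\varepsilon\gamma^{-k}$ for $k<J$.

For $k<J$, choose a dyadic scale $\delta_k\in(\varepsilon\gamma^{-k},2\varepsilon\gamma^{-k}]$. Because $\delta_k>\varepsilon$, definition (2) gives
$$\frac{\dim_+(\delta_k)}{n\delta_k^2}\le\Big(\frac{\varepsilon}{\delta_k}\Big)^{\zeta}\le L^{-k},
\qquad\text{so}\qquad
\frac{\dim_+(\delta_k)}{\delta_k}\le\frac{2n\varepsilon}{(\gamma L)^k}.$$
Apply Theorems 2 and 4 at scale $\delta_k$ with $c=c_{k+1}$. The threshold on the left of (5) is $\gamma c_{k+1}+2\Delta+9\delta_k\le c_k$. Also $K+\log(2/\delta_k^2)\le C\dim_+(\delta_k)\log n$. Therefore
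$$(\gamma L)^k\Psi_n(c_k)\le(\gamma L)^{k+1}\Psi_n(c_{k+1})+CLn\varepsilon\log n .$$
Since $\Psi_n(c_J)=0$,
$$(\gamma L)^k\Psi_n(c_k)\le CLJn\varepsilon\log n\qquad(0\le k\le J).\tag{8}$$
The expected average error is at most $c_0+\Psi_n(c_0)/n$, which gives the result. ∎

## 3. Switching to the Greedy Policy

The greedy policy may visit states that the behavior policy rarely reaches. The bounds (8) control these states too. Let $G_t$ be the expected discounted return from time $t$ to the end of the episode, given $\mathcal H_t$, if the agent takes greedy actions from time $t$ onward while continuing to run Figure 1.

**Theorem 5** Under the conditions of Theorem 1(a),
$$\frac1n\sum_{t=1}^nE\big[V^*(s_t)-G_t\big]\le\frac{4\Delta+CL\,\varepsilon_n\log^3n}{(1-\gamma)^2}.$$

**Proof:** Telescoping the Bellman equation writes $V^*(s_t)-G_t$ as the expected discounted sum of the gaps $V^*(s_{t+k})-Q^*(s_{t+k},\hat a_{t+k})$ along the greedy continuation. Each gap is at most $2D_{t+k}$.

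The predictions are the same function of the observed history whichever policy is in force. A greedy continuation of $k$ steps within the episode is at most $L^k$ times as likely as it is under the behavior policy. For $k<J$, the $k$th term therefore has expectation at most
$$2\gamma^k\big(c_k+L^kE(D_{t+k}-c_k)_+\big),$$
where $E$ refers to the behavior policy. Sum over $k<J$ and $t\le n-J$, and divide by $n$. By (8), the result is at most
$$\frac{4\Delta}{(1-\gamma)^2}+CL(J+1)^2\varepsilon_n\log n .$$
The terms with $k\ge J$ add at most $4\gamma^J/(1-\gamma)\le36\varepsilon_n/(1-\gamma)$. The last $J$ values of $t$ add at most $2J/n\le2J\varepsilon_n$. ∎

For any learner, $V^*(s_t)-G_t\ge V^*(s_t)-Q^*(s_t,\hat a_t)$. Thus Theorem 1(b) is also a lower bound for this loss.

## 4. A Matching Lower Bound

We place a shattered tree at the end of a corridor that the behavior policy seldom completes.

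**Proof of Theorem 1(b):** Choose δ whose term in (2) is at least $0.96\,\varepsilon_n$. Every scale up to $\delta_0$ has dimension at least one. If $\dim(\delta)=0$, then $\delta>\delta_0$, and we replace δ by $\delta_0$. The new term is at least $\delta_0$ times the old one. We may thus assume that $\dim(\delta)\ge1$, and hence $\delta\le\frac12$, and that the term is at least $0.96\,\delta_0\varepsilon_n$.

Take a δ-shattered tree of depth $T=\min\{\dim(\delta),\lceil n\delta^2\rceil\}$. Let $k\ge0$ be the least integer with $L^k\ge n\delta^2/T$. Then
$$\gamma^k\delta\ge0.96\,\gamma\delta_0\varepsilon_n,\qquad k+1\le\log_2n,\qquad T(k+1)\le n.\tag{9}$$
These are immediate if $k=0$. If $k\ge1$, they follow from $L^{k-1}<n\delta^2/T\le n/(4T)$ and $k+1\le2L^{k-1}$.

*The tasks.* Draw a uniformly random path $\sigma\in\{-1,1\}^T$, and let $f_\sigma$ be a function that realizes it. For each node $(x,v_-,v_+)$ of the tree, define
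$$\mu=\frac12+\frac{\delta}{3(v_+-v_-)}\Big(f_\sigma(x)-\frac{v_++v_-}2\Big)\in\Big[\frac13,\frac23\Big].$$
At the $i$th node of the path, Definition 1 gives
$$\delta/12\le\sigma_i\,(\mu-\tfrac12)\le\delta/4.\tag{10}$$

Give each node a corridor of states $0,\dots,k$, with two actions.

- Action 1 moves from state $l<k$ to state $l+1$ with reward zero. In state $k$ it ends the episode with a Bernoulli(μ) reward.
- Action 2 ends the episode, with reward $\gamma^k/2$ in state 0 and reward zero elsewhere.

Then $Q^*(l,1)=\gamma^{k-l}\mu$, and $Q^*(l,2)$ is a known constant. So (1) holds with Δ = 0, using features, gains and offsets that do not depend on σ. In state 0 of the $i$th node of the path, the better action is determined by $\sigma_i$, and the other action loses at least $\gamma^k\delta/12$.

The behavior policy takes action 1 with probability $1/L$. The run begins with $T$ blocks of $N=\lfloor n/(T(k+1))\rfloor\ge1$ episodes. The episodes of block $i$ start in state 0 of the $i$th node of the path. All blocks end within $n$ steps, and later starting states do not matter.

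*The information in the data.* Let $W_i$ be the fraction of episodes in block $i$ whose greedy action in state 0 is wrong for $\sigma_i$. Let $P$ be the joint law of σ and the $T$ blocks. Let $P_0$ be the law obtained by replacing the Bernoulli rewards by fair coins.

The expected number of these rewards is $TN/L^{k+1}\le n/(2L^k)$. By (10), each contributes at most $4(\mu-\frac12)^2\le\delta^2/4$ to the relative entropy. The chain rule gives
$$\mathrm{KL}(P\,\|\,P_0)\le\frac{n\delta^2}{8L^k}\le\frac T8 .$$

Under $P_0$, the sign $\sigma_i$ is independent of the earlier signs and of everything up to the last prediction in block $i$. So $W_i\in[0,1]$ has conditional mean $\frac12$, given the earlier blocks and their signs. Hoeffding's lemma gives $E_0\exp\sum_i(\frac12-W_i)\le e^{T/8}$. The inequality $E_P[Y]\le\mathrm{KL}(P\|P_0)+\log E_0[e^Y]$ now yields $E_P\sum_iW_i\ge T/4$.

The expected sum of the gaps is therefore at least
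$$\frac T4\cdot N\cdot\frac{\gamma^k\delta}{12}\ge\frac{n\gamma^k\delta}{96(k+1)}.$$
Some σ attains at least this average, and (9) completes the proof. ∎

## 5. Some Illustrations

**Polynomial dimension.** Suppose that $\dim_+(\delta)$ is of order $\delta^{-p}$. Up to constants, the supremum in (2) is attained at $\delta=n^{-1/(p+2)}$ or at $\delta=1$. Hence
$$\varepsilon_n\asymp n^{-1/\max\{\zeta,\,p+2\}}.$$
For fixed γ and $L$, and up to logarithmic factors, accuracy ε in the case Δ = 0 takes
$$\varepsilon^{-\zeta}+\varepsilon^{-(p+2)}$$
steps. The first term is the cost of reaching one distant reward by chance. The second is the cost of learning the class in a one-step task. They do not multiply because rarely reached states need only coarse values, and at coarse scales the class is small. If $\gamma^{p+2}L\le1$, then off-policy control has the same exponent as the one-step problem.

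**Linear functions.** Let $f(x)=\theta^\top x$, with θ and $x$ in the unit ball of $\mathbb R^d$. Along a uniformly random path of a δ-shattered tree of depth $T$, with points $x_i$ and midpoints $\bar v_i=(v_++v_-)/2$,
$$T\delta\le E\sum_i\sigma_i\big(f_\sigma(x_i)-\bar v_i\big)\le E\Big\|\sum_i\sigma_ix_i\Big\|\le\sqrt T .$$
Here we used that $x_i$ and $\bar v_i$ depend only on earlier signs. So $\dim(\delta)\le\delta^{-2}$. Coordinate vectors with values $\pm2\delta$ show that $\dim(\delta)\ge\min\{d,\lfloor1/(4\delta^2)\rfloor\}$. It follows that
$$\varepsilon_n\le n^{-1/\max\{\zeta,4\}}$$
for every $d$. For $d\ge\sqrt n$ this is tight within a factor of two, as the choices $\delta=1$ and $\delta=n^{-1/4}/2$ show.

Gains and offsets can be removed at the cost of one more feature. After all rewards are divided by $\sqrt2$, the optimal values in Section 4 are linear in the feature $(ux,o)$, with weight vector $(\theta,1)/\sqrt2$. Thus $n^{-1/\max\{\zeta,4\}}$ is, up to logarithms, the optimal dimension-free rate for ordinary linear function approximation.

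## 6. A Polynomial-Time Algorithm for Linear Functions

Figure 1 keeps a weight for every test. For linear functions we can use polynomial tests instead, and hold all of them in one matrix. Errors are then measured in an $m$th-power norm, as in Munos (2007), and the weights follow a matrix exponentiated update (Tsuda, Rätsch & Warmuth, 2005).

Assume that the features $x\in\mathbb R^d$ satisfy $\|x\|\le1$, and that some θ with $\|\theta\|\le1$ has $|\theta^\top x-Q^*(s,a)|\le\Delta$ at every pair. A larger known bound on $\|\theta\|$ is handled by scaling the rewards. Fix an even integer $m=2k>\zeta$, so that $\kappa=\gamma L^{1/m}<1$. Put $\ell=2+m\log(d+1)$. For a run of length $n\ge\ell$, put
$$\rho=(\ell/n)^{1/(m+2)},\qquad\eta=\rho^2/4 .$$

For $z\in\mathbb R^{d+1}$, define two orthogonal vectors in $(\mathbb R^{d+1})^{\otimes k}\oplus(\mathbb R^{d+1})^{\otimes(k-1)}$:
$$U(z)=(z^{\otimes k},0),\qquad U'(z)=(0,z^{\otimes(k-1)}).$$
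With $z=(q,x)/\sqrt2$, let
$$M(q,x)=U(z)U'(z)^\top+U'(z)U(z)^\top .$$
For $|q|\le1$ this symmetric matrix has operator norm at most one.

> Initialize $S^0=S^1=0$. At time $t$, with $S=S^{t\bmod2}$:
>
> 1. For each action $a$, with feature $x$, let $P(q)=\operatorname{tr}(e^SM(q,x))/\operatorname{tr}e^S$. If $P(1)\le0$, predict $q_t(a)=1$. Otherwise, if $P(-1)\ge0$, predict $-1$. Otherwise, find by bisection a prediction in $[-1,1]$ with $|P(q_t(a))|\le1/n$.
> 2. Once $y_t$ is available, let $X=\eta\,(q_t(a_t)-y_t)\,M(q_t(a_t),x_t)$ and update $S\leftarrow S+X-X^2$.

*Figure 2. Defensive Q-learning for linear functions.*

**Theorem 6** Under these assumptions and every L-soft behavior, Figure 2 satisfies
$$\Big(\frac1n\sum_{t=1}^nE[D_t^m]\Big)^{1/m}\le\frac{L^{1/m}}{1-\gamma L^{1/m}}\left(3\Delta+11\Big(\frac{2+m\log(d+1)}{n}\Big)^{1/(m+2)}\right).$$
In real arithmetic, with symmetric eigendecomposition counted at cubic cost, its running time is polynomial in $n$, $d$, $m$ and the number of actions.

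**Proof:** Step 1 ensures that $(q_t(a)-y)P(q_t(a))\le2/n$ for every $y\in[-1,1]$. Since $\|X\|\le2\eta\le\frac12$, we have $e^{X-X^2}\preceq I+X$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A$ and $A'$. It gives
$$\operatorname{tr}e^{S+X-X^2}\le\operatorname{tr}\big(e^S(I+X)\big)\le(1+2\eta/n)\operatorname{tr}e^S .$$
Initially the trace is at most $2(d+1)^k$. The eigenvalues of $S^0$ and $S^1$ therefore never exceed ℓ.

Let $\omega=(1,-\theta)/\sqrt2$ and $\Omega=(U(\omega)+U'(\omega))/\sqrt2$, so that $\|\Omega\|\le1$. Put $v_t=(q_t(a_t)-\theta^\top x_t)/2\in[-1,1]$ and $M_t=M(q_t(a_t),x_t)$. Direct calculation gives
$$\Omega^\top M_t\Omega=v_t^{m-1},\qquad \Omega^\top M_t^2\Omega\le\tfrac12\big(v_t^m+v_t^{m-2}\big)\le v_t^{m-2}.$$
Thus $\Omega^\top(S^0+S^1)\Omega\le2\ell$ implies
$$\sum_tv_t^{m-1}\big(q_t(a_t)-y_t\big)\le\frac{2\ell}\eta+4\eta\sum_tv_t^{m-2}.\tag{11}$$

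For a sequence $Y$, write $\|Y\|_m=(\frac1n\sum_{t\le n}E|Y_t|^m)^{1/m}$, and let $R=\|v\|_m$. Since $|e_t-2v_t|\le\Delta$, inequality (4) gives
$$\|D\|_m\le L^{1/m}(2R+\Delta).\tag{12}$$
By (3), $D_{n+1}\le2$ and $n^{-1/m}\le\rho$, it follows that $\|B\|_m\le\kappa(2R+\Delta)+2\rho$.

Substitute (3) into (11), take expectations, and divide by $n$. The terms in $\xi_t$ vanish. Hölder's inequality gives
$$2R^m\le R^{m-1}\big(\Delta+\kappa(2R+\Delta)+2\rho\big)+4\eta R^{m-2}+\frac{2\ell}{\eta n}.$$
If $R\ge\rho$, divide by $R^{m-1}$. The last two terms are then at most ρ and $8\rho$, so
$$2(1-\kappa)R\le2\Delta+11\rho .$$
This also holds if $R<\rho$. The error bound now follows from (12).

The tensors need not be formed. Each $S$ is supported on the span of at most $2n$ vectors $U(z_t)$ and $U'(z_t)$. Their inner products, with each other and with any new $U(z)$ or $U'(z)$, are zero or powers of inner products in $\mathbb R^{d+1}$. On the orthogonal complement of this span, $e^S$ is the identity. So $P(q)$ can be evaluated using matrices of order at most $2n$. Finally, $P$ is $m$-Lipschitz on $[-1,1]$, so each bisection takes $O(\log(mn))$ evaluations. ∎

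If $m$ is the least even integer above ζ, then $m+2\le\zeta+4$. The exponent of the sample size is thus within 4 of the optimum, $\max\{\zeta,4\}$. It equals the optimum when $\zeta<2$.

## 7. On the Possibility of Sharper and Cheaper Methods

The exponent ζ is about $(\log L)/(1-\gamma)$, so the sample sizes above are exponential in the effective horizon. Theorem 1(b) shows that this cannot be avoided if softness and approximation of Q\* are the only assumptions.

Several gaps remain. Our upper and lower bounds differ by logarithms and by factors depending on γ, $L$ and $\delta_0$. Approximation is measured in the maximum norm, which is more demanding than the weighted norm used by Precup, Sutton and Dasgupta for prediction. For linear functions with $\zeta\ge2$, we do not know whether the exact optimal exponent can be reached in polynomial time. Nor do we know whether a guarantee like Theorem 6 is possible at the $O(d)$ cost per step of ordinary Q-learning.
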